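# Bayes Complexity of Periodic Functions vs Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Głuch and Urbanke measure the complexity of a function by the rate at which the prior mass of its $\epsilon$-neighborhood vanishes. By counting parameters, they argue that periodic functions are simpler for three hidden ReLU layers than for one. We ask what the complexity of these functions is at each depth, and whether counting parameters finds it. We show that (i) with $L\ge2$ sufficiently wide hidden layers, almost every function with $l$ periods and $m$ kinks per period has complexity of order $m+(lm)^{1/(L-1)}$, up to constants for $L\le3$ and up to a logarithm for each $L\ge4$, (ii) every function with $n$ kinks has complexity at least $n^{1/(L-1)}/6$, whatever the widths, and (iii) parameter counting gives the wrong exponent from four hidden layers on. At that depth the complexity can already be as small as the square root, up to logarithms, of the number of non-zero weights in the sparsest network representing the function.

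## 1. Introduction

A Bayesian learner needs few samples when many parameter values approximate the target. Głuch and Urbanke (2023) turn this into a number. If the prior probability of being $\epsilon$-close to $g$ behaves like $\epsilon^\chi$, then $\chi$ is the *limiting complexity* of $g$. For one hidden layer they show that it is proportional to the number of kinks of $g$, i.e., of points where the slope changes. They then take a function with $l$ periods and $m$ kinks per period, and sketch a network with three hidden layers that fixes only $O(l+m)$ parameters.

This suggests a recipe: find the most economical network for $g$ and count its parameters. Does the recipe give the right answer? For periodic functions we find that it does up to three hidden layers and fails at every greater depth. The Bayesian learner then does better with a much larger network, most of whose weights can be perturbed without changing the function at all.

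Throughout, $L$ is the number of hidden layers, so the 2- and 4-layer networks of Głuch and Urbanke have $L=1$ and $L=3$. Inputs are uniform on $[0,1]$, $\|\cdot\|$ is the $L^2$ norm, and $[z]_+=\max(z,0)$. The letters $c,C$ denote positive absolute constants.

### 1.1 Prior Mass and Network Size

In singular learning theory the limiting complexity is twice the *learning coefficient* (Watanabe, 2009). The closest result for deep ReLU networks is due to Nagayasu and Watanabe (2023). For bounded inputs, their argument bounds the complexity by the number of parameters of any fully connected teacher that fits inside the network. Aoyagi (2025) studies learning coefficients of deep linear networks and certain ReLU models. We know of no published matching bounds for periodic targets beyond one hidden layer.

Network size and prior mass have also been linked in other regimes. Buzaglo et al. (2024) show that narrow teachers have large prior mass in quantized networks. Vaintrob and Hänni (2026) relate prior mass to width, up to polynomials, for mean-field networks on the Boolean cube. Urdshals et al. (2025) find empirically that learning coefficients track compressibility.

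### 1.2 Counting Neurons and Counting Weights

Fix $L$ and consider a triangle wave with $n$ kinks. The least number of neurons that represents it is of order $n^{1/L}$. The least number $W$ of non-zero weights is of order $n^{1/\lceil L/2\rceil}$. See Telgarsky (2016) and Gribonval et al. (2022).

Let us recall why weights see only every second layer. On an interval where layer $k$ is affine, each neuron of layer $k+1$ bends at most once. A neuron of layer $k+2$ with $j\ge1$ non-zero incoming weights adds at most $j+1$ bends. So two layers multiply the number of linear pieces by at most $2W+1$, and
$$n+1\le(2W+1)^{\lceil L/2\rceil}.\tag{1}$$

## 2. Bayes Complexity and Depth

**Contribution.** We determine the exponent of the Bayes complexity at every depth. For the triangle wave the three exponents of $n$ compare as follows.

| $L$ | 1 | 2 | 3 | 4 | 5 | 6 | general $L\ge2$ |
|---|---|---|---|---|---|---|---|
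| neurons | 1 | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 | $1/L$ |
| **Bayes complexity** | 1 | 1 | 1/2 | 1/3 | 1/4 | 1/5 | $1/(L-1)$ |
| non-zero weights | 1 | 1 | 1/2 | 1/2 | 1/3 | 1/3 | $1/\lceil L/2\rceil$ |

Let $f_\theta$ be a fully connected ReLU network and $P$ a Gaussian prior, as specified in Section 3.

**Definition (Głuch and Urbanke).** The sharp and the limiting complexity of $g$ are
$$\chi^\#(g,\epsilon^2)=-\log P\{\|f_\theta-g\|\le\epsilon\},\qquad \chi_L(g)=\lim_{\epsilon\to0}\frac{\chi^\#(g,\epsilon^2)}{\log(1/\epsilon)}.$$

We do not assume that the limit exists. Our lower bounds hold for the $\liminf$ and our upper bounds for the $\limsup$.

**Definition (Periodic target).** Let $l,m\ge2$. A *profile* is a continuous, piecewise linear function $p$ of period $1$ with exactly $m$ kinks in $[0,1)$. We call $g(x)=p(lx)$ an *$(l,m)$-periodic* function. "Almost every" refers to Lebesgue measure on the $m$ values of $p$ at its kinks, for any fixed positions of the kinks.

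**Theorem 1.** *Let $L\ge2$ and $\nu=(lm)^{1/(L-1)}$.*

*(i) For any widths, every continuous piecewise linear $g$ with $n$ kinks in $(0,1)$ satisfies*
$$\chi_L(g)\ge\tfrac16\,n^{1/(L-1)}.$$

*(ii) For any widths, almost every $(l,m)$-periodic $g$ satisfies $\chi_L(g)\ge(m+\nu)/13$.*

*(iii) Let $\rho=L+\log l$. Every $(l,m)$-periodic $g$ satisfies*
$$\chi_L(g)\le\begin{cases}C(m+\nu),&L=2,3,\\ C\rho\,(m+\nu+\rho),&L\ge4,\end{cases}$$
*provided that each hidden layer is at least as wide as this bound.*

For fixed $L\ge4$ the bounds (ii) and (iii) differ by a factor $O(\log l)$. The gap to parameter counting widens if we delete an arbitrary set of periods.

**Theorem 2.** *Let $p$ be a profile with $p(0)=0$ and let $\alpha\in\mathbb R$. For $e=(e_0,\dots,e_{l-1})\in\{0,1\}^l$ define*
$$g_e(x)=\alpha x+e_i\,p(lx),\qquad x\in[i/l,(i+1)/l].$$

*(i) For every $e$ we have $\chi_4(g_e)\le C(m+\sqrt l)\log l$, provided that each hidden layer is at least this wide.*

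*(ii) For each $L$ and all but $2^{l/2}$ vectors $e$, every network with $L$ hidden layers that represents $g_e$ has at least $cl/(L\log l)$ non-zero weights.*

For large $\alpha$ the functions $g_e$ are strictly increasing, so the effect does not depend on flat pieces.

**What this means for learning.** Suppose that we observe $N$ iid samples of $g$ with Gaussian noise of known variance $\sigma_e^2>0$. Let $\Lambda_\theta$ be the likelihood ratio of $f_\theta$ against $g$, and put $F_N=-\mathbb E\log\int\Lambda_\theta\,dP$. By the chain rule, $F_N$ is the expected excess log-loss that the Bayes predictor accumulates on these samples. A standard argument, given in Appendix B, yields the following.

**Proposition 3.** *Every lower bound on $\chi_L(g)$ is a lower bound on $\liminf_N 2F_N/\log N$. Every upper bound on $\chi_L(g)$ is an upper bound on $\limsup_N 2F_N/\log N$.*

Theorem 1 therefore separates the actual performance of the learners. On triangle waves the second hidden layer gains at most a constant factor, and each further layer gains a power of $n$.

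**Discussion of assumptions.** Some width is needed in the upper bounds, since $g$ has to be realizable. The results are asymptotic in $\epsilon$ and $N$. Our upper bounds have the form $\chi^\#(g,\epsilon^2)\le D\log(1/\epsilon)+O(1)$. The last term depends on $g$, the widths and the prior, and it can be large.

**Main message.** The limiting complexity does not charge for weights that only need to be roughly right. Such weights can still supply exact information if their output is rounded to bits. Section 5 shows that this makes a wide layer cost about as much as its neurons, rather than its weights. Section 4 shows that the saving cannot extend to the last two hidden layers.

## 3. Model

For widths $d_1,\dots,d_L$, put $h^{(0)}(x)=x$ and
$$z^{(k)}=W^{(k)}h^{(k-1)}+b^{(k)},\qquad h^{(k)}=[z^{(k)}]_+,\qquad f_\theta=z^{(L+1)}\in\mathbb R.$$
The vector $\theta$ collects all weights and biases. Under $P$ they are independent Gaussians with arbitrary positive variances. In particular, the prior has no built-in sparsity or weight sharing. The set of exact representations is $A_g=\{\theta:f_\theta=g\text{ on }[0,1]\}$.

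In constructions we work on an interval $[0,X]$. Rescaling the first-layer weights brings us back to $[0,1]$ and preserves the co-dimension of affine subspaces.

## 4. Why the Last Two Layers Count as One

### 4.1 The Tangent Space

A *pattern* $a$ assigns a value $a_j\in\{0,1\}$ to each hidden neuron. Replacing each $[z_j]_+$ by $a_jz_j$ turns the network into a polynomial $f_\theta^a(x)$.

A *gating* of $\theta$ is a pattern $a(x)$, piecewise constant in $x$ with finitely many pieces, such that $a_j(x)z_j(x)=[z_j(x)]_+$ for all $j$ and all but finitely many $x$. Where $z_j$ vanishes, either value is allowed. Define
$$V(\theta,a)=\operatorname{span}\big\{x\mapsto(\partial_{\theta_i}f_\theta^{a(x)})(x)\big\}_i,$$
identifying functions that agree outside a finite set.

At generic parameters, $\dim V$ is the functional dimension of Grigsby et al. (2022); see also Grillo and Montúfar (2026). For smooth models it is classical that the rank of the Jacobian bounds the complexity from below. The next lemma covers degenerate ReLU parameters and unbounded priors. It is proved in Appendix A.

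**Lemma 4.** *If $\dim V(\theta,a)\ge D$ for every $\theta\in A_g$ and every gating $a$ of $\theta$, then $\chi_L(g)\ge D$.*

### 4.2 Counting Kinks

Fix $\theta\in A_g$ and a gating $a$, and put $D=\dim V(\theta,a)$. Let $\delta_j^{(k)}(x)$ be the derivative of $f_\theta^{a(x)}(x)$ with respect to $b_j^{(k)}$. Define
$$B_k=\operatorname{span}\{\delta_j^{(k)}\}_j,\qquad H_k=\operatorname{span}\{1,h_1^{(k)},\dots,h_{d_k}^{(k)}\}.$$
The derivative with respect to $W_{ji}^{(k+1)}$ is $\delta_j^{(k+1)}h_i^{(k)}$. Hence $V$ contains $B_{k+1}H_k$, the span of all products. By the chain rule, for each $k$ and all but finitely many $x$,
$$g'(x)=\sum_j\delta_j^{(k)}(x)\,(z_j^{(k)})'(x).\tag{2}$$

We arrange the domain in a tree. The root, at level $0$, is $(0,1)$. On an interval $I$ of level $k-1$ all $z_j^{(k)}$ are affine. We cut $I$ wherever one of them changes sign. The resulting open intervals are the *children* of $I$, and $h^{(k)}$ is affine on each of them.

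**Lemma 5.** *For $1\le k\le L$ and every interval $I$ of level $k-1$,*
$$\sum_{J\text{ child of }I}\dim\big(B_{k+1}|_J\big)\le2D.$$

*Proof.* Let $\tau_J$ be the left endpoint of $J$. If $\tau_J$ is a cut point, then on $I$ some $h_j^{(k)}$ is a positive multiple of $[x-\tau_J]_+$ or of $[\tau_J-x]_+$. These two differ by an affine function. If $\tau_J$ is the left endpoint of $I$, then $[x-\tau_J]_+$ is itself affine on $I$. In both cases $[x-\tau_J]_+$ lies in $(H_k+\mathbb Rx)|_I$.

For each $J$ choose functions in $B_{k+1}$ that restrict to a basis of $B_{k+1}|_J$, and multiply them by $[x-\tau_J]_+$. All these products are linearly independent on $I$. To see this, restrict a vanishing combination to the leftmost child that occurs in it. The products lie in the restriction of $B_{k+1}H_k+xB_{k+1}$, and each of these two spaces has dimension at most $D$. ∎

*Proof of Theorem 1(i).* Call an interval *live* if $g$ is not constant on it. The parent of a live interval is live. By (2), $B_{k+1}|_J\ne0$ for live $J$, so by Lemma 5 an interval has at most $2D$ live children. Thus level $L-2$ has at most $(2D)^{L-2}$ live intervals.

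Now let $J$ be a live interval of level $L-1$ containing $n_J$ kinks of $g$. On $J$ we have $g=b^{(L+1)}+\sum_jW_j^{(L+1)}[z_j^{(L)}]_+$ with affine $z_j^{(L)}$. So at each kink some $z_j^{(L)}$ with $W_j^{(L+1)}\ne0$ changes sign. The function $\delta_j^{(L)}=W_j^{(L+1)}a_j$ jumps at that kink and nowhere else in $J$. Step functions with different jumps are independent, and therefore
$$\dim(B_L|_J)\ge\max(n_J,1).$$

Every kink of $g$ lies in the closure of a live interval of level $L-1$. One more application of Lemma 5 gives
$$n\le\sum_{J\text{ live}}(n_J+2)\le3\sum_{J\text{ live}}\dim(B_L|_J)\le3(2D)^{L-1}.$$
Hence $D\ge n^{1/(L-1)}/6$, and Lemma 4 applies. ∎

Note that the final factor $2D$ paid for layers $L-1$ and $L$ together.

*Proof of Theorem 1(ii).* Fix the positions of the kinks. The map $v\mapsto g_v$ from the $m$ values to the function is linear and injective, so it has a bounded left inverse $T:L^2\to\mathbb R^m$. Let $\mu$ be the law of $Tf_\theta$. By the differentiation theorem for finite measures, almost every $v$ satisfies
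$$P\{\|f_\theta-g_v\|\le\epsilon\}\le\mu\{v':|v'-v|\le\|T\|\epsilon\}=O(\epsilon^m).$$
So $\chi_L(g_v)\ge m$. Since $g_v$ has at least $lm-1\ge lm/2$ kinks, part (i) gives $12\chi_L(g_v)\ge\nu$. Adding the two bounds proves the claim. ∎

## 5. Why All Other Layers Count in Full

### 5.1 Switches

We start with the co-dimension bound, which in essence appears both in Głuch and Urbanke (2023) and in Nagayasu and Watanabe (2023).

**Lemma 6.** *If $A_g$ contains a non-empty, relatively open subset of an affine subspace of co-dimension $D$, then $\chi_L(g)\le D$. The same bound holds for all larger widths.*

*Proof.* The map $\theta\mapsto f_\theta$ is locally Lipschitz. A tube of radius proportional to $\epsilon$ around a fixed ball in the subset therefore lies in $\{\|f_\theta-g\|\le\epsilon\}$. Its prior mass is of order $\epsilon^D$.

Give each additional neuron zero weights and bias $-1$. It stays off under all small perturbations, so it requires no further constraint. ∎

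A *switch* is a pair of neurons computing
$$s(y)=[y]_+-[y-1]_+\in[0,1].$$
It equals exactly $0$ for $y\le0$ and exactly $1$ for $y\ge1$. We feed switches from a network that we call the *controller*.

**Lemma 7.** *Let $L\ge3$. Let $y:[0,X]\to\mathbb R^S$ be computed by a controller with $L-2$ hidden layers of width at most $d$, and let $\Phi$ be a network with one hidden layer of $M$ neurons. Suppose that*
$$g(x)=\Phi\big(x,s(\tilde y_1),\dots,s(\tilde y_S)\big)\quad\text{whenever }\max_j|\tilde y_j-y_j(x)|\le1.\tag{3}$$
*Then, for widths at least $\max(d+1,2S+1,M)$,*
$$\chi_L(g)\le(L+S)(d+2)+M(2S+3)+1.$$

*Proof.* Place the controller in layers $1,\dots,L-2$, the switches in layer $L-1$, and $\Phi$ in layer $L$. In each of the first $L-1$ layers add one neuron that carries $x$. This is a point of $A_g$. Consider the affine subspace through it defined by the following constraints.

1. All incoming weights and biases of the carrying neurons are fixed. These are at most $L(d+2)$ constraints.
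2. The two neurons of each switch have equal incoming weights, and their biases differ by $1$. These are at most $S(d+2)$ constraints.
3. All incoming weights and biases of layer $L$ and of the output are fixed. These are $M(2S+2)+M+1$ constraints.

Everywhere on this subspace the network computes $\Phi(x,s(\tilde y_1(x)),\dots,s(\tilde y_S(x)))$ for some function $\tilde y$. Near our point, $\tilde y$ is uniformly within $1$ of $y$, so the output is $g$. Now apply Lemma 6. ∎

The bound is linear in $d$, although the controller has about $d^2$ weights between consecutive layers.

### 5.2 Hiding the Transitions

The difficulty lies in condition (3). A continuous signal cannot jump. While a switch moves from $0$ to $1$, its value depends on the exact weights of the controller, and $\Phi$ has to ignore it. We must achieve this inside the layer that draws the profile, since an extra layer would change the exponent. Homogeneity makes it possible.

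Let $G$ be continuous, piecewise linear and zero outside $[0,1]$. Write $G(u)=\sum_jc_j[u-t_j]_+$ with $t_j\in[0,1]$. Since $G$ vanishes for $u>1$, we have $\sum_jc_j=\sum_jc_jt_j=0$. Define
$$F(u,w)=\sum_jc_j[u-t_jw]_+.$$

**Lemma 8.** *Let $e_i\in\{0,1\}$. Let $u(\xi)\in\mathbb R$ and $w(\xi)\in[0,1]$ be functions on a subinterval of $[0,\infty)$ such that, for all integers $i\ge0$,*
$$\begin{aligned}u(\xi)&=\xi-4i-1&&\text{on }[4i,4i+3],\\ w(\xi)&=e_i&&\text{on }[4i+1,4i+2],\\ w(\xi)&=0&&\text{on }[4i+3,4i+4].\end{aligned}$$
*Then $F(u(\xi),w(\xi))=\sum_{i\ge0}e_i\,G(\xi-4i-1)$.*

*Proof.* We have $F(u,1)=G(u)$ and $F(u,0)=[u]_+\sum_jc_j=0$ for every $u$. This settles $[4i+1,4i+2]$ and $[4i+3,4i+4]$. On $[4i,4i+1]$ we have $u\le0$, so every term of $F$ vanishes. On $[4i+2,4i+3]$ we have $u\ge1$, so $F=u\sum_jc_j-w\sum_jc_jt_j=0$. ∎

The lemma leaves $u$ free on one interval in four and $w$ free on two others. This is where the switches will move.

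Now let $g$ be $(l,m)$-periodic. Group its periods into blocks of $\beta=\lceil\nu/m\rceil$ periods, and rescale so that a block has length $1$. The domain becomes $[0,X]$ with $X=l/\beta$, and
$$X\le\min(l,\nu^{L-2}),\qquad m\beta\le m+\nu.\tag{4}$$
Take $G(u)=p(\beta u)-p(0)$ on $[0,1]$. Then $F$ has at most $m\beta+2$ terms. With all $e_i=1$, Lemma 8 draws every fourth block, so four shifted copies draw all of them:
$$g(x)=p(0)+\sum_{t=1}^4F\big(u_t(x+t),w_t(x+t)\big).\tag{5}$$
Here each pair $(u_t,w_t)$ is any pair that satisfies the lemma. Using shifted copies to cover transition regions is a familiar device in approximation theory (Yarotsky, 2018).

### 5.3 Two and Three Hidden Layers

*Proof of Theorem 1(iii) for $L\le3$.* For $L=2$, represent $g$ by $O(lm)$ neurons in the first layer and pass it through one always-active neuron in the second. Fix all $O(lm)$ parameters and apply Lemma 6.

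For $L=3$, choose $u_t,w_t$ linear between consecutive integers. The first layer consists of $[x-i]_+$ for integers $0\le i\le X$. The second holds the eight non-negative functions $u_t(x+t)+1$ and $w_t(x+t)$. The third evaluates (5). This network has $O(X+m\beta)$ parameters, which is $O(m+\nu)$ by (4). Again fix them all. ∎

**Example (Three hidden layers).** In the setting of Głuch and Urbanke, almost every periodic function has complexity $\Theta(m+\sqrt{lm})$. Their estimate $O(l+m)$ is thus tight precisely when $l=O(m)$. Our proof does not use their sketch, which computes one period first and shifts it afterwards.

### 5.4 Four or More Hidden Layers

Now the controller will supply the index of the current block in binary. Let $\Delta_j(\xi)$ be the distance from $\xi$ to $2^j\mathbb Z$. We compute these triangle waves by composition, as in Telgarsky (2016).

**Lemma 9.** *Let $q=2^b$ and $r=kb$ with integers $k,b\ge1$. A network with $k$ hidden layers of width at most $q+r$ outputs all of $\Delta_2,\dots,\Delta_{r+2}$ on $[0,2^{r+1}]$.*

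*Proof.* On this interval the input is $\Delta_{r+2}$. Suppose that $v=\Delta_j(\xi)\in[0,2^{j-1}]$ is available. The $q$ neurons $[v-i2^{j-1}/q]_+$, $0\le i<q$, span the functions $\Delta_{j'}(v)$ for $j-b\le j'\le j$. Moreover $\Delta_{j'}(v)=\Delta_{j'}(\xi)$. So each layer produces $b$ new waves. The earlier waves are non-negative, and we carry them forward with one neuron each. ∎

*Proof of Theorem 1(iii) for $L\ge4$.* Let $q=2^b$ be the least power of two with $q^{L-2}\ge X+5$, and put $r=(L-2)b$. By (4),
$$q\le12\nu,\qquad L-2\le r\le L+\log_2(l+5).$$
Define
$$y_j(\xi)=2\Delta_{j+3}(\xi)-2\Delta_{j+3}(\xi+1)\quad(0\le j<r),\qquad y_r(\xi)=2\Delta_2(\xi)+2\Delta_2(\xi+1)-4.$$

Suppose that $\xi\in[4i,4i+3]$. Both $\xi$ and $\xi+1$ lie in $[4i,4i+4]$. There $\Delta_{j+3}$ has slope $1$ if $\lfloor i/2^j\rfloor$ is even, and slope $-1$ otherwise. So $y_j(\xi)=-2$ if bit $j$ of $i$ is $0$, and $y_j(\xi)=2$ if it is $1$. A direct computation also gives $y_r=2$ on $[4i+1,4i+2]$ and $y_r=-2$ on $[4i+3,4i+4]$.

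Only indices $i<2^r$ occur for $\xi\le X+4$. Hence, for every $\tilde y$ within $1$ of $y(\xi)$, the values
$$u=\xi-1-4\sum_{j<r}2^js(\tilde y_j),\qquad w=s(\tilde y_r)\tag{6}$$
satisfy Lemma 8 with all $e_i=1$. Substituting (6) into (5), once for each $\xi=x+t$, gives condition (3) with $S=4(r+1)$ and $M\le4(m\beta+2)$.

Five copies of the network of Lemma 9, with inputs $x+1,\dots,x+5$, form a controller of width $d\le5(q+r)$. By Lemma 7,
$$\chi_L(g)\le Cr(q+r+m\beta),$$
which gives the stated bound. ∎

**Example (Triangle wave).** With four hidden layers the triangle wave has complexity $O(n^{1/3}\log n)$. By (1), every representation of that depth has at least $c\sqrt n$ non-zero weights. The network above has about $n^{2/3}$ weights, but almost all of them are free.

### 5.5 Deleting Periods

The free weights can also store arbitrary data. That two layers of width $q$ hold about $q^2$ values is known; see Shen et al. (2019) and Daubechies et al. (2022). Appendix B proves the form we need.

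**Lemma 10.** *Every continuous function on $[0,q^2]$ that is linear between consecutive integers is computed by two hidden layers of width at most $Cq$.*

*Proof of Theorem 2(i).* Repeat the construction of Section 5.4 with $L=4$, $\beta=1$ and $X=l$. Then $q=O(\sqrt l)$ and $r=O(\log l)$.

In each of the four copies, replace $y_r$ by a function that is linear between integers. Give it the value $2$ at $\xi=4i+1$ and $\xi=4i+2$ if the corresponding period is kept, and the value $-2$ at all other integers. By Lemma 10 the controller still has width $O(\sqrt l)$.

By Lemma 8 exactly the kept periods are drawn, for every perturbation allowed in (3). One more neuron in $\Phi$ adds the linear term. Lemma 7, with $S=O(\log l)$ and $M=O(m)$, gives the claim. ∎

Part (ii) is a counting argument, deferred to Appendix B.

### 5.6 Summary

For periodic functions with a fixed profile, the Bayes complexity with $L$ hidden layers has the same exponent as the number of neurons needed with $L-1$. Up to $L=3$ this is also the exponent of the number of weights, and afterwards it is strictly smaller. One gap remains. For $L\ge4$ our upper bound carries a logarithm, which comes from the number of switches. We do not know whether some logarithmic factor is necessary.

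## Appendix A. From tangent spaces to prior mass

We prove Lemma 4. We may assume that $D$ is a positive integer. Implied constants here depend on $g$, $D$, the architecture and the prior.

Call $\theta$ *$\eta$-regular* if there are closed intervals $I_1,\dots,I_D\subset[0,1]$ of length $\eta$, patterns $a^1,\dots,a^D$, and a set $K$ of $D$ coordinates such that

- on each $I_i$, the function $g$ is affine and $f_\theta=f_\theta^{a^i}$;
- for all choices of $x_i\in I_i$, we have $\big|\det\big(\partial_{\theta_k}f_\theta^{a^i}(x_i)\big)_{i\le D,\,k\in K}\big|\ge\eta$.

This property is preserved when $\eta$ decreases. Call $(R,\eta)$ *admissible* if every $\theta$ with $|\theta|\le R$ and $\|f_\theta-g\|_\infty\le\eta$ is $\eta$-regular.

**Every $R$ has an admissible $\eta>0$.** Otherwise there is a sequence $\theta_n\to\theta\in A_g$ such that $\theta_n$ is not $\eta_n$-regular, with $\eta_n\to0$. The activation pattern $(\mathbb 1\{z_j(x)>0\})_j$ of $\theta_n$ has a number of jumps bounded in terms of the architecture. Pass to a subsequence along which the jump points converge and the list of patterns between them is constant. By continuity, the limit $a(x)$ is a gating of $\theta$.

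Since $\dim V(\theta,a)\ge D$, there are $D$ points and $D$ coordinates with a non-zero determinant. We may choose the points in $(0,1)$ away from the kinks of $g$ and from the limits of the jump points. On fixed small intervals around them, $\theta_n$ eventually has the pattern $a$, and the determinant stays bounded away from zero. So all late $\theta_n$ are $\eta$-regular for one $\eta>0$, a contradiction.

**The dependence on $R$ is polynomial.** By the Tarski–Seidenberg theorem the admissible pairs form a semialgebraic set. The supremum of the admissible $\eta\le1$ is therefore a positive semialgebraic function of $R$. A semialgebraic function of one variable grows at most polynomially at infinity (Bochnak et al., 1998, Section 2.6). Applying this to the reciprocal, we find $\kappa>0$ such that $(R,R^{-\kappa})$ is admissible for all large $R$.

**The volume bound.** Take $R=\log(1/\epsilon)$ and $\eta=R^{-\kappa}$. The Gaussian tail gives $P\{|\theta|>R\}=o(\epsilon^D)$.

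Suppose that $|\theta|\le R$ and $\|f_\theta-g\|\le\epsilon$. The function $f_\theta-g$ is $R^{O(1)}$-Lipschitz, so for small $\epsilon$,
$$\|f_\theta-g\|_\infty\le R^{O(1)}\epsilon^{2/3}\le\eta.$$
Thus $\theta$ is $\eta$-regular. Choose $x_i\in I_i\cap\eta\mathbb Z$. Since $f_\theta-g$ is affine on $I_i$,
$$|f_\theta^{a^i}(x_i)-g(x_i)|\le2\epsilon/\sqrt\eta,\qquad i=1,\dots,D.\tag{7}$$

There are $R^{O(1)}$ choices of the points, the patterns and $K$. Fix one, and fix the coordinates outside $K$. The map $\theta_K\mapsto(f_\theta^{a^i}(x_i))_i$ is polynomial of degree at most $L+1$. By Bézout's theorem each value has at most $(L+1)^D$ non-singular preimages. By the area formula, the set where (7) holds and the Jacobian is at least $\eta$ in absolute value has volume at most
$$(L+1)^D\,\eta^{-1}\,(4\epsilon/\sqrt\eta)^D.$$
The density of $\theta_K$ is bounded. Integrating over the other coordinates and summing over all choices gives
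$$P\{\|f_\theta-g\|\le\epsilon\}\le\epsilon^D(\log(1/\epsilon))^{O(1)}.\qquad∎$$

## Appendix B. Omitted proofs

**Proof of Lemma 10.** We may assume that $q\ge2$. Write the function as $\sum_{J=0}^q\phi_J$. Here $\phi_J$ is linear between integers, takes the given values at those of $Jq,\dots,Jq+q-1$ that lie in the domain, and vanishes at all other integers. It is supported on $I_J=[Jq-1,Jq+q]$, and
$$\phi_J(x)=\sum_{j=-1}^{q}(c_{Jj}^+-c_{Jj}^-)[x-Jq-j]_+,\qquad c_{Jj}^\pm\ge0.$$

The intervals $I_J$ with even $J$ are disjoint. Define $z_j^\pm(x)=c_{Jj}^\pm(x-Jq-j)$ on each of them. Set $z_j^\pm=0$ at the midpoint of each gap, interpolate linearly, and extend by constants at both ends. All these functions share $O(q)$ breakpoints, so one hidden layer of width $O(q)$ computes them.

The second layer outputs $\sum_j([z_j^+]_+-[z_j^-]_+)$, which equals $\phi_J$ on each even $I_J$. Elsewhere the vector $z$ is a non-negative multiple of its value at an endpoint of such an interval. The output is zero at that endpoint, so by homogeneity it is zero here too. A second copy handles odd $J$. ∎

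**Proof of Theorem 2(ii).** Let $W=\lfloor cl/(L\log l)\rfloor$. If $W=0$, it suffices to note that at most one $g_e$ is constant. Otherwise consider networks with at most $W$ non-zero weights. Absorb constant neurons into biases and delete unused neurons. At most $W$ hidden neurons remain, so there are at most $(W+3)^{2W}$ graphs, each with $O(W)$ parameters.

Bartlett et al. (2019) show that a ReLU architecture with $W'$ parameters and $L'$ layers has pseudodimension $O(W'L'\log W')$. For our graphs this is at most $Ccl$.

Choose $t\in(0,1)$ with $p(t)\ne0$ and put $x_i=(i+t)/l$. The vector $e$ is determined by the signs of the $l$ numbers $g_e(x_i)-\alpha x_i-p(t)/2$. If $c$ is small enough, Sauer's lemma allows at most $2^{l/4}$ sign vectors per graph, and there are at most $2^{l/4}$ graphs. ∎

**Proof of Proposition 3.** Put $Z_N=\int\Lambda_\theta\,dP$. Restrict the integral to $\{\|f_\theta-g\|^2\le1/N\}$ and apply Jensen's inequality. This gives $F_N\le\chi^\#(g,1/N)+1/(2\sigma_e^2)$, which proves the upper bound.

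For the lower bound, fix $0<\gamma<1/2$ and $D>0$ strictly below the lower limiting complexity, and put $\epsilon=N^{-\gamma}$. (If there is no such $D$, use $F_N\ge0$.) The set where $\|f_\theta-g\|\le\epsilon$ or $|\theta|>\log N$ has prior mass $o(\epsilon^D)$. Since $\mathbb E\Lambda_\theta=1$, it contributes at most $\epsilon^D$ to $Z_N$ with probability $1-o(1)$.

On the complementary set, $\|f_\theta-g\|_\infty\le(\log N)^{O(1)}$. Hence
$$\mathbb E\Lambda_\theta^{1/2}=\Big(\int_0^1e^{-(f_\theta-g)^2/(8\sigma_e^2)}dx\Big)^N\le\exp\big(-N^{1-2\gamma}/(\log N)^{O(1)}\big).$$
This set has an $N^{-2}$-net of size $N^{O(1)}$. By Markov's inequality and a union bound, $\Lambda_\theta\le\epsilon^D$ on the whole net with probability $1-o(1)$.

Also with probability $1-o(1)$, all noise variables are at most $\log N$ in absolute value. In that case $\log\Lambda_\theta$ is $N(\log N)^{O(1)}$-Lipschitz on $\{|\theta|\le\log N\}$. Altogether $Z_N\le3\epsilon^D$ with probability $1-o(1)$. Since $\mathbb E[\log Z_N]_+\le\mathbb EZ_N=1$, we obtain $F_N\ge(\gamma D-o(1))\log N$. Letting $\gamma$ and $D$ increase to their limits finishes the proof. ∎
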